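# The Secrecy Capacity Region of the Symmetric Gaussian Z Interference Channel with Unidirectional Transmitter Cooperation: Exact Above a Link-Rate Threshold, and Within a Vanishing Gap for All but Two Interference Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the 2-user symmetric Gaussian Z interference channel (Z-IC) in which the interfering transmitter has a confidential message and a link of rate $C_G$ to the other transmitter. Mohapatra, Murthy and Lee determined its secure sum capacity to within 2 bits when the cross link is weaker than the direct links. Three stronger results are proved here, each for the whole secrecy capacity region. First, the region is found exactly, for all channel gains, whenever $C_G\ge\frac12\log(1+\mathrm{SNR})$. Second, for $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ with fixed $\alpha\notin\{1,2\}$, it is found to within a gap that vanishes polynomially in SNR, uniformly in $C_G$. Third, for all parameters, the gap is at most half a bit for user 1 and one bit for user 2, and the sum capacity is found to within one bit. The achievable schemes use dirty paper coding, randomized interference cancelation and the sharing of a syndrome. The two sharp outer bounds use a monotone transformation of the eavesdropper's observation into a Gaussian sequence.

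## I. Introduction

A link between two transmitters lets one of them neutralize the interference created by the other. When the interfering message is confidential, neutralization also hides it. The Z-IC with a one-way link is the smallest network in which both effects occur. For weak interference, it is known that secrecy costs nothing there in terms of the sum generalized degrees of freedom (GDOF) [1]. However, neither the GDOF nor a 2-bit approximation can detect a loss of one bit. Two questions therefore remain: (a) how many bits does secrecy actually cost, and (b) what is the optimal tradeoff between the two rates, including when the interference is strong?

### A. Prior work

The closest work is that of Mohapatra, Murthy and Lee [1], [2]. They found the secrecy capacity region of the linear deterministic model, and gave inner and outer bounds for the Gaussian model. Their main Gaussian result [1, Theorem 7] is that the sum rate bounds differ by at most 2 bits when $\mathrm{INR}<\mathrm{SNR}$.

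Without cooperation, Li, Yates and Trappe [3] approximated the secrecy capacity region to within one bit for weak interference. Chan and Jafar [4] gave the secure GDOF region for all link strengths, also without cooperation. Without secrecy, Bagheri, Motahari and Khandani [5] approximated the capacity region with conferencing encoders to within 1.71 bits per user.

Several known ideas are used below.

- The schemes build on dirty paper coding [6] and its use for secrecy [7], and on common information and channel synthesis [8], [9].
- They also use the neutralization of shared randomness [10], the decoding of sums with linear codes [11], and structured jamming [12]. Their analysis follows the random binning method of [13].
- Choosing the dependence between the receiver noises is Sato's device [14], applied to wiretap channels in [15].
- Transport inequalities were used for network converses in [16], [17]. Lemma 3 below is a scalar form of Fathi's symmetrized Talagrand inequality [18].

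### B. Contributions

All results concern the real symmetric Gaussian model of [1].

1. The secrecy capacity region is determined exactly for $C_G\ge\frac12\log(1+\mathrm{SNR})$, at every SNR and INR (Theorem 6).
2. For every $C_G$, the region is determined to within a gap that vanishes at high SNR for each fixed $\alpha\notin\{1,2\}$ (Theorem 7). For $\alpha<1$, this needs a new entropy inequality (Lemma 4) and a scheme that cancels a randomized description of the interference. For $1<\alpha<2$, the link carries a syndrome of the interference.
3. For all parameters, the gap is at most $(\frac12,1)$ bits for the region and 1 bit for the sum capacity (Theorem 7). This halves the gap of [1] and removes its restriction on the interference regime.
4. The constant term of the high-SNR secure sum capacity is found for $\alpha>0$, $\alpha\notin\{1,2\}$ (Corollary 1). When $0<\alpha<1$ and $2^{2C_G}/\mathrm{INR}\to0$, secrecy costs exactly one bit in the limit.

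At $\alpha=1$ and $\alpha=2$, with $C_G$ below the threshold in item 1, only the constant gap is proved.

*Notation:* Logarithms are to base 2, and $(u)^+=\max\{u,0\}$. Boldface letters are vectors of length $n$. The conditional entropy power of a $d$-dimensional vector is $\mathsf N(\cdot|\cdot)=2^{2h(\cdot|\cdot)/d}/(2\pi e)$. The standard normal distribution function is $\Phi$.

*Organization:* The model is given in Sec. II. Secs. III and IV state the inner and outer bounds, and Sec. V derives the capacity results. Sec. VI gives examples and Sec. VII concludes. The longer proofs are in the Appendix.

## II. System Model

After the direct gain is absorbed into the inputs, the channel of [1] is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=X_2+Z_2 .$$
The noises are i.i.d. $\mathcal N(0,1)$, and $\frac1nE\|\mathbf x_j\|^2\le S$ with $S>0$. The cross gain is nonzero and its sign is immaterial, so $a>0$ is assumed. The following abbreviations are used:
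$$g=a^2,\qquad \bar S=1+S,\qquad c=2^{2C_G},\qquad r_j=2^{2R_j}.$$
Thus $\mathrm{SNR}=S$, $\mathrm{INR}=gS$ and $\alpha=\log\mathrm{INR}/\log\mathrm{SNR}$. Rate pairs are nonnegative, so $r_j\ge1$.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Let $\Omega$ consist of $W_2$ and the private randomness of transmitter 2. It determines $\mathbf x_2$, and also a message $L$ with at most $2^{nC_G}$ values that reaches transmitter 1 over a secure noiseless link. The input $\mathbf x_1$ depends on $W_1$, on private randomness, and causally on $L$. There is no other shared randomness.

A pair is achievable if receiver $j$ decodes $W_j$ with vanishing error probability and $\frac1nI(W_2;\mathbf y_1)\to0$. The message $W_1$ is automatically hidden from receiver 2. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable pairs, and $C_{\rm sum}$ is its largest sum rate.

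The schemes below give strong secrecy, $I(W_2;\mathbf y_1)\to0$. The outer bounds need only weak secrecy and do not use causality.

## III. Gaussian Z-IC: Achievable Schemes

### A. Superposition with dirty paper coding

As in [1], transmitter 2 sends a cooperative layer and a private layer. Its total power is $p$, and the private layer reaches receiver 1 with power $D$. Transmitter 1 cancels a fraction $t$ of the cooperative layer. It uses a dirty paper code of power $Q$ against the remainder, and adds artificial noise of power $J$.

**Theorem 1.** *Let $0\le p\le S$, $0\le D\le gp$, $0\le t\le1$ and $Q,J\ge0$ satisfy $Q+J+t^2(gp-D)\le S$. Put $\nu=1+J+D$. Then $\mathcal C$ contains every rate pair with*
$$r_1\le1+\frac Q\nu,\qquad r_2\le\min\Big\{1+p,\ c\Big(1+\frac Dg\Big)\Big\}\cdot\frac{1+J}{\nu}\cdot\frac{Q+\nu}{Q+\nu+(1-t)^2(gp-D)} .$$

*Proof:* See Appendix A. ∎

### B. Randomized cancelation

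In the second scheme, the link carries a randomly chosen description of the interference, with distortion $y$. Transmitter 1 subtracts an amplified copy of the description and adds artificial noise of power $x-1$. The excess created by the amplification has power $\eta$.

A triple $(x,y,\eta)$ is called *admissible* if
$$x\ge1,\qquad 0\le y\le gS,\qquad \eta\ge0,\qquad \theta\triangleq y-\sqrt{(gS-y)\eta}\ge0 .$$
For such a triple, define
$$\nu=x+y+\eta,\qquad \psi=\min\Big\{\frac{c\,xy}{gS\,\nu},\ 1-\frac{\theta^2}{gS\,\nu}\Big\}.$$

**Theorem 2.** *Let $g<1$. For every admissible triple, $\mathcal C$ contains every rate pair with*
$$r_1\le(1-g)\frac{\bar S}{\nu},\qquad r_2\le\bar S\,\psi .$$

*Proof:* See Appendix A. ∎

*Remark:* The disturbance left at receiver 1 has variance $\nu$, and its covariance with the interference is $\theta$. Amplification can therefore make the disturbance independent of the interference, even though the description is imperfect.

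### C. Syndrome sharing

In the third scheme, the transmitters use nested linear codes and the link carries parity checks of the interfering codeword. Transmitter 1 need not learn that codeword. It selects its own codeword so that the syndrome of the sum equals its message.

**Theorem 3.** *For every $g$, $\mathcal C$ contains every rate pair with*
$$r_1\le\bar S,\qquad r_2\le\frac{\bar S^2}{\bar S+gS},\qquad r_1r_2\le c\,\frac{gS^2}{\bar S+gS}.$$

*Proof:* See Appendix B. ∎

## IV. Gaussian Z-IC: Outer Bounds

The first bound uses standard side information arguments, as in [2]. Its sum rate constraint for $g\le1$ is that of [2, Theorem 5].

**Theorem 4.** *Every pair in $\mathcal C$ satisfies*
$$r_1\le\bar S,\qquad r_2\le\min\Big\{\bar S,\,1+\frac{\bar S}g\Big\},\qquad r_1r_2\le c\,\bar S\max\Big\{1,\frac{\bar S}{1+gS}\Big\}.$$

*Proof:* See Appendix C. ∎

For weak interference, Theorem 4 is not asymptotically tight. The next bound has the same form as Theorem 2.

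**Theorem 5.** *Let $g<1$. For every pair in $\mathcal C$, there is an admissible triple with*
$$r_1\le\frac{1+a}{1-a}\cdot\frac{\bar S}{\nu},\qquad r_2\le\frac{\bar S\,\psi}{1-g}.$$

*Proof:* See Appendix D. ∎

## V. Secrecy Capacity Characterization of the Gaussian Z-IC

### A. Exact secrecy capacity region

For $0\le Q\le S$, define
$$\Psi(Q)=\max_{0\le p\le S}\ \frac{(1+p)(1+Q)}{1+Q+\big[(\sqrt{gp}-\sqrt{S-Q})^+\big]^2}.$$

**Theorem 6.** *For all $S$, $g$ and $C_G$,*
$$\mathcal C\subseteq\bigcup_{0\le Q\le S}\Big\{(R_1,R_2):\ R_1\le\tfrac12\log(1+Q),\ \ R_2\le\tfrac12\log\Psi(Q)\Big\}.$$
*Equality holds whenever $C_G\ge\frac12\log(1+S)$.*

*Proof:* The inclusion is proved in Appendix E. For the reverse inclusion, apply Theorem 1 with $D=J=0$ and the largest $t\in[0,1]$ such that $t^2gp\le S-Q$. Then $(1-t)\sqrt{gp}=(\sqrt{gp}-\sqrt{S-Q})^+$. Since $c\ge1+S$, the minimum in Theorem 1 equals $1+p$. ∎

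### B. Vanishing gap and finite bit gap results

Let $\mathcal R_{\rm in}$ be the convex hull of the regions in Theorems 1–3. By Theorem 1 with $p=0$, it contains all pairs with $R_2=0$ and $r_1\le\bar S$. Let $\mathcal R_{\rm out}$ be the region of Theorem 4, intersected with that of Theorem 5 when $g<1$.

The *gap is at most* $(\delta_1,\delta_2)$ if
$$(R_1,R_2)\in\mathcal R_{\rm out}\ \Longrightarrow\ \big((R_1-\delta_1)^+,(R_2-\delta_2)^+\big)\in\mathcal R_{\rm in}.$$

**Theorem 7.** *The following hold for every $S>0$ and $C_G\ge0$.*

*(a) If $g<1$, the gap is at most $(\delta,\delta)$, where*
$$\delta=-\log\Big(1-\sqrt{\mathrm{INR}/\mathrm{SNR}}\Big).$$

*(b) If $g\ge1$, the gap is at most $(0,\delta)$, where*
$$\delta=\tfrac12\log\min\Big\{\Big(1+\frac gS\Big)\Big(1+\frac{\bar S}{gS}\Big),\ 1+\frac{\bar S}{g}\Big\}.$$

*(c) For every $g$, the gap is at most $(\frac12,1)$, and the largest sum rates in $\mathcal R_{\rm in}$ and $\mathcal R_{\rm out}$ differ by at most 1 bit.*

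*In particular, let $\mathrm{INR}=S^\alpha$ with $\alpha$ fixed and $S\to\infty$. Uniformly in $C_G$,*
$$\delta=\begin{cases}O(S^{-(1-\alpha)/2}),&\alpha<1,\\ O(S^{1-\alpha}+S^{\alpha-2}),&1<\alpha<2,\\ O(S^{2-\alpha}),&\alpha>2.\end{cases}$$

*Proof:* A reduced pair whose second rate is zero always lies in $\mathcal R_{\rm in}$, so that case is omitted.

*1) Part (a).* Put $r_j'=(1-a)^2r_j$. Theorem 5 gives an admissible triple with
$$r_1'\le(1-g)\frac{\bar S}\nu,\qquad r_2'\le\frac{1-a}{1+a}\,\bar S\psi .$$
If $r_1'\ge1$, Theorem 2 applies. Otherwise only user 2 has to be served. Theorem 1 with $p=J=S$, $D=gS$ and $Q=t=0$ allows $r_2=\bar S^2/(\bar S+gS)\ge\bar S/(1+g)$. This is at least $r_2'$, because $\psi\le1$ and $g\le a$.

*2) Part (b).* Dividing $r_2$ by $1+\bar S/g$ leaves at most 1, by Theorem 4. It remains to treat the first entry of the minimum, denoted by $\Lambda$. The bounds on $r_1$ in Theorems 4 and 3 agree. Since $g\ge1$, the ratios of their bounds on $r_2$ and on $r_1r_2$ are at most
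$$\Big(1+\frac{\bar S}g\Big)\frac{\bar S+gS}{\bar S^2}\le\Big(1+\frac g{\bar S}\Big)\Big(1+\frac1g\Big)\le\Lambda
\qquad\text{and}\qquad
\Big(1+\frac1S\Big)\Big(1+\frac{\bar S}{gS}\Big)\le\Lambda .$$
Hence $(r_1,r_2/\Lambda)$ satisfies Theorem 3.

*3) Part (c) for $g\ge1$.* If $1+\bar S/g>4$, then $S>3g-1\ge2g\ge2$, so $\Lambda<\frac32\cdot\frac52<4$. Thus $\delta\le1$ in part (b).

*4) Part (c) for $g<1$.* Put $\kappa=\max\{1,(1+gS)/c\}$, and note that $c\kappa/g\ge\bar S$. The two dominant corners of the region in Theorem 4 are $(r_1,r_2)=(\bar S,\bar S/\kappa)$ and $(\bar S/\kappa,\bar S)$. Apply Theorem 1 with $t=0$ and $Q=S-J$, using the following parameters.

| Corner | $1+p$ | $D$ | $J$ |
|---|---|---|---|
| $(\bar S,\bar S/\kappa)$ | $\bar S/\kappa$ | $\min\{gp,1-g\}$ | $0$ |
| $(\bar S/\kappa,\bar S)$ | $\bar S$ | $\min\{gS,\kappa\}$ | $\kappa-1$ |

In both rows $c(1+D/g)\ge1+p$, and the last factor in Theorem 1 equals $(\bar S+D)/(\bar S+gp)\ge1/(1+g)$.

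At the first corner, $r_1$ and $r_2$ therefore lose factors of at most $2-g$ and $(2-g)(1+g)$. At the second corner, they lose at most $2$ and $2(1+g)$. Both losses are within $(\frac12,1)$ bits, and convexity covers the rest of the region.

The product of the two factors at the first corner is $4-3g^2+g^3\le4$, which proves the sum rate claim. The asymptotic orders follow from $g=S^{\alpha-1}$. ∎

### C. Secure sum capacity at high SNR

Define $\Gamma(\tau)=\tau/4$ for $0<\tau\le2$, and $\Gamma(\tau)=1-1/\tau$ for $\tau>2$.

**Corollary 1.** *Let $\mathrm{INR}=S^\alpha$ with $\alpha$ fixed, and put $\tau=2^{2C_G}/\mathrm{INR}$. As $S\to\infty$, uniformly in $C_G$,*
$$C_{\rm sum}=\begin{cases}\log S+\frac12\log\Gamma(\tau)+o(1),&0<\alpha<1,\\[2pt] \frac12\log S+\min\big\{C_G,\ \frac12(2-\alpha)^+\log S\big\}+o(1),&\alpha>1,\ \alpha\ne2.\end{cases}$$

*Proof:* The second line follows from Theorems 4 and 7(b). For the first line, Theorem 5 gives
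$$r_1r_2\le\frac{\bar S^2}{(1-a)^2}\min\Big\{\frac{\tau xy}{\nu^2},\frac1\nu\Big\}.$$
The minimum is at most $\tau/4$, since $xy\le\nu^2/4$.

Now let $\tau>2$ and $\nu_0=\tau/(\tau-1)<2$. If $\nu\ge\nu_0$, the minimum is at most $1/\nu_0=\Gamma(\tau)$. If $\nu<\nu_0$, then $x\ge1>\nu/2$ gives $xy\le\nu-1$. The function $\tau(\nu-1)/\nu^2$ increases on $[1,2]$ and equals $\Gamma(\tau)$ at $\nu_0$. So the minimum never exceeds $\Gamma(\tau)$.

For achievability, use Theorem 2 with $x=1$ and $\eta=0$. Take $y=1$ if $\tau\le2$, and $y=1/(\tau-1)$ otherwise. For large $S$, the triple is admissible, both rates are positive, and
$$r_1r_2\ge(1-g)\Big(1-\frac1{2gS}\Big)\bar S^2\,\Gamma(\tau).$$
Since $g\to0$ and $gS\to\infty$, the two bounds meet. ∎

*Remarks:*

1. Let $0<\alpha<1$ and $\tau\to0$. Without secrecy, the sum capacity is $\log S+\frac12\log\tau+o(1)$. The converse is the bound of [5], restated in [2, Theorem 4]:
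$$r_1r_2\le c\,\big(1+(1+a)^2S\big)\Big(1+\frac{S}{1+gS}\Big).$$
For achievability, cancel the cooperative layer and treat a private layer of received power $1/\tau$ as noise. Comparison with Corollary 1 shows that secrecy costs exactly one bit in this limit.
2. Theorem 7(c) gives the secure GDOF region for all $\alpha\ge0$. With $C_G=\frac\gamma2\log S$, it is
$$d_1\le1,\qquad d_2\le\min\{1,(2-\alpha)^+\},\qquad d_1+d_2\le1+(1-\alpha)^++\gamma .$$

## VI. Numerical Results and Discussion

The Gaussian examples in [1] use $S=100$ with $a=0.5$ or $a=1.5$. Theorem 6 settles both for $C_G\ge3.33$. When user 1 operates at its maximum rate of about $3.33$ bits, the largest secrecy rate of user 2 is about $3.17$ bits for $a=0.5$ and $2.48$ bits for $a=1.5$.

The gaps in Theorem 7 are already small at finite SNR. The following values hold for every $C_G$.

| SNR | INR | Gap per user at most |
|---|---|---|
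| any | 20 dB below SNR | 0.16 bit |
| any | 30 dB below SNR | 0.05 bit |
| 40 dB | 60 dB | 0.015 bit |

## VII. Conclusions

The secrecy capacity region of the symmetric Gaussian Z-IC with unidirectional cooperation was found exactly for $C_G\ge\frac12\log(1+\mathrm{SNR})$. For arbitrary $C_G$, it was found to within $(\frac12,1)$ bits, and to within a vanishing gap for each fixed $\alpha\notin\{1,2\}$. The exact region for slower links remains open, as does a vanishing gap at the two exceptional exponents.

## Appendix

### A. Proof of Theorems 1 and 2

*1) Hashing facts.* Finite alphabets are embedded in a prime field $\mathbb F_q$. A *hash of rate $\ell$* is multiplication by a uniformly random matrix with $\lfloor n\ell/\log q\rfloor$ rows.

Let $(K,V,T)$ be repeated i.i.d., with $K,V$ finite and $T$ arbitrary. The following statements hold with exponentially small error probability or total variation distance, on average over the matrices.

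- **(H1)** If $\ell>H(K|T)$, then $\mathbf k$ can be recovered from $\mathbf t$ and a rate-$\ell$ hash of $\mathbf k$. Suppose that $V$ is a function of $K$ and an independent rate-$\ell_V$ hash of $\mathbf v$ is also known. Then $\ell>H(K|V,T)$ and $\ell+\ell_V>H(K|T)$ suffice.
- **(H2)** If $\ell<H(K|T)$, the hash of $\mathbf k$ is uniform and independent of $\mathbf t$. Suppose also that $\ell_V<H(V|T)$ and $\ell+\ell_V<H(K,V|T)$. Then independent hashes of $\mathbf k$ and $\mathbf v$ are jointly uniform and independent of $\mathbf t$.

These are the Slepian–Wolf theorem and the distributed leftover hash lemma; see [13], [19]. Their proofs use only pairwise collision probabilities, so they apply to linear hashes.

*2) From an experiment to a code.* Consider an experiment of the following form. Transmitter 2 draws variables $\Omega$, which include $\mathbf x_2$ and determine indices $F_2,W_2,L$. The index $L$ has rate at most $C_G$. Transmitter 1 draws variables $\Theta$, which include $\mathbf x_1$, using only $(F_2,L)$ and private randomness. Indices $(F_1,W_1)$ are determined by $(\Theta,F_2,L)$. Each $W_j$ has rate $R_j$.

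**Lemma 1.** *The pair $(R_1,R_2)$ is achievable with strong secrecy if the following hold up to exponentially small error.*

- *(P1) $(F_1,W_1)$ is uniform and independent of $\Omega$.*
- *(P2) $W_2$ is uniform and independent of $(F_1,F_2,\mathbf y_1)$.*
- *(P3) $W_j$ can be recovered from $(F_j,\mathbf y_j)$, and $\|\mathbf x_j\|^2\le nS$, for $j=1,2$.*

*Proof:* The law of the experiment factors as
$$P(f_2,w_2)\,P(\omega|f_2,w_2)\,P(f_1,w_1|\omega)\,P(\vartheta|f_1,w_1,f_2,l)\,P(\mathbf y_1,\mathbf y_2|\mathbf x_1,\mathbf x_2).$$
Replace the first factor by $P(f_2)$ times the uniform law of $w_2$, and the third factor by the uniform law. By (P1) and (P2), the change in total variation is exponentially small.

The new law describes a stochastic code with independent uniform messages and public randomness $(F_1,F_2)$. Replace any input that violates the power constraint by zero. By averaging, the matrices and $(F_1,F_2)$ can be fixed so that two quantities remain exponentially small: the error probability, and the distance of the law of $(W_2,\mathbf y_1)$ from the product of its marginals. The latter implies $I(W_2;\mathbf y_1)\to0$ [20].

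For causality, send each link message one block early. Using a slowly growing number of independent blocks makes the rate loss vanish. ∎

*3) A single-letter bound.*

**Lemma 2.** *Let $K,V,U$ be finite, and let $(K,X_2)-V-(U,X_1)$ be a Markov chain. Let the inputs be sub-Gaussian with $EX_j^2<S$, and put $T=(U,Y_1)$. A pair is achievable if $R_1<I(U;Y_1)-I(U;V)$ and one of the following holds:*
$$R_2<I(K;Y_2)-\max\{I(K;T),\ I(K,V;T)+I(K;V)-C_G\},\tag{1}$$
$$R_2<\min\{I(K,V;Y_2),\ C_G+I(K;Y_2|V)\}-I(K,V;T).\tag{2}$$

*Proof:* Draw all variables i.i.d., and take $\epsilon>0$ small. Use independent hashes as follows.

- $L$ is a hash of $\mathbf v$ of rate $C_G$.
- $F_2$ consists of a hash of $\mathbf v$ of rate $\ell_V=(H(V)-C_G)^++\epsilon$ and a hash of $\mathbf k$ of rate $\ell_2$.
- $W_2$ is a hash of $\mathbf k$ of rate $R_2$.
- $F_1$ and $W_1$ are hashes of $\mathbf u$, of rates $\ell_1=H(U|Y_1)+\epsilon$ and $R_1$.

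By (H1), transmitter 1 recovers $\mathbf v$ from $(F_2,L)$. Letting it draw $(\mathbf u,\mathbf x_1)$ from its estimate changes the law by an exponentially small amount, and gives an experiment of the required form. Receiver 1 recovers $\mathbf u$, and hence $W_1$. Since $\ell_1+R_1<H(U|V)=H(U|V,K,X_2)$, (H2) gives (P1).

The index $F_1$ is a function of $\mathbf t$, so (P2) holds if
$$\ell_2+R_2<\min\{H(K|T),\ H(K,V|T)-\ell_V\}.\tag{3}$$
Indeed, if $\ell_V<H(V|T)$, the second part of (H2) applies. Otherwise (3) implies $\ell_2+R_2<H(K|V,T)$, and the first part applies with side information $(V,T)$.

With $\ell_2=H(K|Y_2)+\epsilon$, receiver 2 recovers $\mathbf k$, and (1) implies (3).

For (2), replace $K$ by the pair $(K,V)$ and take
$$\ell_2=\max\{H(K|V,Y_2),\ H(K,V|Y_2)-\ell_V\}+\epsilon .$$
Receiver 2 succeeds by the second part of (H1). Also,
$$\ell_2+\ell_V\le\max\{H(K,V|Y_2),\ H(K|V,Y_2)+H(V)-C_G\}+2\epsilon,$$
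so (2) implies (3). ∎

*4) Passage to Gaussian variables.* Let $V^*,\xi,X_0,A$ be independent centered Gaussians, with $\operatorname{Var}X_0=Q$. Let $X_2$ be a linear combination of $V^*$ and $\xi$, and set
$$X_1=X_0+A+k_1V,\qquad U^*=X_0+k_2V .$$
Lemma 2 remains valid for $(K,V,U)=(X_2,V^*,U^*)$, provided that $I(X_2;V^*)<\infty$ when (1) is used.

To see this, assume by continuity that $Q>0$ and that the power constraints are strict. Let $K,V,U$ be finite quantizations of $X_2,V^*,U^*$ whose mean square errors tend to zero. The terms $I(U;Y_1)$, $I(K;Y_2)$ and $I(K,V;Y_2)$ are lower semicontinuous. Moreover, $I(K;Y_2|V)\ge I(K,V;Y_2)-I(V^*;Y_2)$.

With $T^*=(U^*,Y_1)$, the subtracted terms satisfy
$$I(K;V)\le I(X_2;V^*),\qquad I(U;V)\le I(U^*;V),\qquad I(K,V;T)\le I(X_2,V^*;T^*).$$
In the last two bounds, the conditional differential entropy does not depend on the quantizers. The unconditional entropy is at most that of a Gaussian with the same covariance, and the covariance converges. Finally,
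$$I(K;T)\le I(X_2,V^*;T^*)+I(V^*;X_2)-I(V^*;X_2,T^*),$$
and the last mutual information is lower semicontinuous. Hence the Gaussian rates are achieved in the limit. Stars are dropped below.

*5) Theorem 1.* Let $V,\xi,A$ have variances $p-D/g$, $D/g$ and $J$. With $\beta=Q/(Q+\nu)$, set
$$X_2=V+\xi,\qquad X_1=X_0+A-taV,\qquad U=X_0+\beta(1-t)aV .$$
The variable $U-\beta Y_1=(1-\beta)X_0-\beta(a\xi+A+Z_1)$ has variance $\beta\nu$ and is independent of $Y_1$. Hence
$$I(U;Y_1)-I(U;V)=\tfrac12\log(1+Q/\nu).$$
Given $(X_2,V)$, the covariance matrix of $T$ has determinant $Q(1+J)$. Therefore
$$I(X_2,V;T)=\tfrac12\log\frac{\beta\nu\,[\,Q+\nu+(1-t)^2(gp-D)\,]}{Q(1+J)}.$$
Substitution in (2) proves Theorem 1. ∎

*6) Theorem 2.* The claim is empty unless $y>0$ and $Q\triangleq(1-g)\bar S-\nu\ge0$. Let $V,\xi$ be standard normal, and let $\operatorname{Var}A=x-1$. Set
$$aX_2=\sqrt{gS-y}\,V+\sqrt y\,\xi,\qquad X_1=X_0+A-\big(\sqrt{gS-y}+\sqrt\eta\big)V,\qquad U=X_0 .$$
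Then $EX_1^2=Q+\nu+gS-1-2\theta\le S$. Also $Y_1=X_0+Z_e$, where
$$Z_e=\sqrt y\,\xi-\sqrt\eta\,V+A+Z_1$$
has variance $\nu$ and covariance $\theta$ with $aX_2$. Thus $r_1=(Q+\nu)/\nu$ is allowed, and
$$I(X_2;T)=-\tfrac12\log\Big(1-\frac{\theta^2}{gS\nu}\Big),\qquad I(X_2,V;T)=\tfrac12\log\frac\nu x,\qquad I(X_2;V)=\tfrac12\log\frac{gS}y .$$
Substitution in (1) proves Theorem 2. ∎

### B. Proof of Theorem 3

*1) The code.* Let $X_1,X_2$ be independent $\mathcal N(0,S)$ variables, and let $\beta=S/\bar S$. For $\Delta>0$ and a prime $q$, define the following modulo $q$:
$$K_1=\lfloor X_1/\Delta\rfloor,\qquad K=\lfloor\beta aX_2/\Delta\rfloor,\qquad U=K_1+K .$$
Draw these variables i.i.d. Use a single random matrix, and let $\mathbf H_\ell$ denote its first $\lfloor n\ell/\log q\rfloor$ rows. Put
$$\ell_1=H(U|Y_1)+\epsilon,\qquad \ell_2=\max\{H(K|Y_2),\ \ell_1+R_1-C_G\}+\epsilon .$$
Define $(F_1,W_1)=\mathbf H_{\ell_1+R_1}\mathbf u$ and $(F_2,W_2)=\mathbf H_{\ell_2+R_2}\mathbf k$, where $F_j$ is the initial part of rate $\ell_j$.

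The link carries those entries of $\mathbf H_{\ell_1+R_1}\mathbf k$ that are not in $F_2$. Its rate is at most $C_G$. By linearity, $(F_1,W_1)$ is a function of $(\mathbf x_1,F_2,L)$, so the experiment has the form required by Lemma 1.

Decoding succeeds by (H1). Apply (H2) to $\mathbf k_1$, which is independent of $\mathbf x_2$, and to $\mathbf k$ with side information $(\mathbf u,\mathbf y_1)$. Properties (P1) and (P2) follow if
$$\ell_1+R_1<H(K_1),\qquad \ell_2+R_2<H(K|U,Y_1).$$
Each use of (H1) or (H2) involves one submatrix and the errors add, so sharing the matrix is harmless. The power condition is met by an arbitrarily small reduction of the input variances. The resulting conditions are
$$\begin{aligned}R_1&<H(K_1)-H(U|Y_1),\\ R_2&<H(K|U,Y_1)-H(K|Y_2),\\ R_1+R_2&<C_G+H(K|U,Y_1)-H(U|Y_1).\end{aligned}\tag{4}$$

*2) Evaluation.* As $q\to\infty$, these entropies tend to those of the unreduced integers, which are finite. Write $\mathsf h(v)=\frac12\log(2\pi ev/\Delta^2)$ and $v_0=\beta gS^2/(\bar S+gS)$.

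Quantization with step $\Delta$ gives an entropy of at least the differential entropy minus $\log\Delta$ per coordinate. The covariance matrix of $(X_1,\beta aX_2)$ given $Y_1$ has determinant $\beta v_0$. Hence
$$H(K_1)\ge\mathsf h(S),\qquad H(K_1,K|Y_1)\ge\mathsf h(\beta)+\mathsf h(v_0).$$

Next, $X_1+\beta aX_2-\beta Y_1$ has variance $\beta$, and $\operatorname{Var}(\beta aX_2|Y_2)=\beta^2gS/\bar S$. Add an independent uniform variable on $[0,1]$ to each integer and apply the maximum entropy bound. As $\Delta\to0$,
$$H(U|Y_1)\le\mathsf h(\beta)+o(1),\qquad H(K|Y_2)\le\mathsf h(\beta^2gS/\bar S)+o(1).$$
It follows that
$$H(K|U,Y_1)=H(K_1,K|Y_1)-H(U|Y_1)\ge\mathsf h(v_0)-o(1).$$
Substitution in (4) proves the theorem. ∎

### C. Proof of Theorem 4

Fano's inequality and the secrecy constraint give
$$I(W_2;\mathbf y_1,W_1)\le I(W_2;\mathbf y_1)+H(W_1|\mathbf y_1)=o(n).$$
Hence, for some $\epsilon_n\to0$,
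$$n(R_1-\epsilon_n)\le I(W_1;\mathbf y_1)\le I(W_1;\mathbf y_1|\Omega),\tag{5}$$
$$n(R_2-\epsilon_n)\le I(\Omega;\mathbf y_2|\mathbf y_1,W_1)=\frac n2\log\frac{\mathsf N(\mathbf y_2|\mathbf y_1,W_1)}{\mathsf N(\mathbf z_2|\mathbf y_1,W_1,\Omega)}.\tag{6}$$

The error probability of receiver 2 depends only on the law of $(\Omega,\mathbf z_2)$. Therefore (6) holds, with the same $\epsilon_n$, for *every* coupling in which $\mathbf z_2$ is standard Gaussian and independent of $\Omega$. Below, $\mathbf z_0$ denotes a further independent standard Gaussian vector.

The bounds $r_j\le\bar S$ are the point-to-point bounds. With independent noises, $\mathbf y_2-\mathbf y_1/a$ has power at most $1+\bar S/g$. Then (6) gives $r_2\le1+\bar S/g$.

For the sum rate, note that $I(\Omega;\mathbf x_1|W_1)\le H(L)\le nC_G$. Thus
$$\begin{aligned}I(\Omega;\mathbf y_2|\mathbf y_1,W_1)&\le I(\Omega,\mathbf y_1;\mathbf x_1|W_1)+I(\Omega;\mathbf y_2|\mathbf y_1,\mathbf x_1,W_1)\\&\le nC_G+I(\mathbf x_1;\mathbf y_1|\Omega,W_1)+I(\Omega;\mathbf y_2|\mathbf y_1,\mathbf x_1,W_1).\end{aligned}$$
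The middle term and the right side of (5) add up to $I(W_1,\mathbf x_1;\mathbf y_1|\Omega)\le\frac n2\log\bar S$. It remains to bound the last term.

If $g\ge1$, take $\mathbf z_2=\mathbf z_1/a+\sqrt{1-1/g}\,\mathbf z_0$. The last term is then zero.

If $g<1$, take
$$\mathbf z_1=a\mathbf z_2+\sqrt{1-g}\,\mathbf z_0.\tag{7}$$
Then $\mathbf y_1-\mathbf x_1=a\mathbf y_2+\sqrt{1-g}\,\mathbf z_0$. A linear estimate of $\mathbf y_2$ from this vector has error power at most $\bar S(1-g)/(1+gS)$. Since $\mathsf N(\mathbf z_2|\mathbf z_1)=1-g$, the last term is at most $\frac n2\log\frac{\bar S}{1+gS}$. ∎

### D. Proof of Theorem 5

*1) A covariance inequality.* The following lemma is a conditional scalar form of the inequality in [18]. A short proof is included.

**Lemma 3.** *Let $X,X'$ be real, with finite second moments and finite conditional differential entropies given $\mathcal A$. Suppose that, given $\mathcal A$, $X$ has a positive continuous density and $X'$ is a $C^1$ function of $X$ with positive derivative. Then*
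$$E\operatorname{Cov}(X,X'|\mathcal A)\ge\sqrt{\mathsf N(X|\mathcal A)\,\mathsf N(X'|\mathcal A)} .$$

*Proof:* Fix the conditioning. Write $X=f(\xi)$ and $X'=\tilde f(\xi)$, with $\xi$ standard normal and $f,\tilde f$ increasing. Hoeffding's covariance identity gives
$$\operatorname{Cov}(X,X')=\iint f'(u)\tilde f'(v)\,\pi(u,v)\,du\,dv,$$
where $\pi(u,v)=\Phi(\min\{u,v\})-\Phi(u)\Phi(v)\ge0$. Moreover,
$$\int\pi(u,v)\,dv=\operatorname{Cov}(1\{\xi>u\},\xi)=\Phi'(u).$$
So $\pi$ is a probability density with standard normal marginals. Jensen's inequality now gives
$$\operatorname{Cov}(X,X')\ge2^{E\log f'(\xi)+E\log\tilde f'(\xi)}=\sqrt{\mathsf N(X)\mathsf N(X')}.$$
Average over the conditioning and apply Jensen's inequality once more. ∎

*2) An entropy inequality.*

**Lemma 4.** *Let $\mathbf b_0,\mathbf m_0$ have finite second moments and be conditionally independent given finite variables $(W,L)$. Obtain $\mathbf b,\mathbf m$ from them by adding nondegenerate white Gaussian vectors, independent of each other and of everything else. Suppose that $\frac1nE\|\mathbf b\|^2\le s$, and put*
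$$x=\mathsf N(\mathbf m|W,L),\qquad y=\mathsf N(\mathbf b|W,L),\qquad \nu=\mathsf N(\mathbf b+\mathbf m|W),\qquad\eta=\nu-x-y .$$
*Then $y\le s$, $\eta\ge0$, and*
$$\mathsf N(\mathbf b|\mathbf b+\mathbf m,W)\le s-\frac{\big[(y-\sqrt{(s-y)\eta})^+\big]^2}{\nu}.$$

*Proof:* Let $Y_i=B_i+M_i$, and define
$$\mathcal F_i=(W,Y^{i-1}),\qquad \mathcal H_i=(W,L,B^{i-1},M^{i-1}).$$
Then $\mathcal H_i$ determines $\mathcal F_i$. The conditional laws of $B_i$, $M_i$ and $Y_i$ used below are Gaussian convolutions. Their densities are therefore smooth, positive and bounded, and their entropies are finite.

Let $f_i$ be $\Phi^{-1}$ composed with the conditional distribution function of $Y_i$ given $\mathcal F_i$. Then $G_i=f_i(Y_i)$ is standard normal and independent of $\mathcal F_i$.

Choose $i$ uniformly at random, include it in both conditionings, and drop the subscripts. Given $\mathcal H$, the variables $B$ and $M$ are independent. By the chain rule,
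$$\mathsf N(M|\mathcal H)=x,\qquad\mathsf N(B|\mathcal H)=y,\qquad\mathsf N(Y|\mathcal F)=\nu .$$

The variable $\log f'(Y)=\log p(Y|\mathcal F)-\log\Phi'(G)$ is integrable, with mean $-\frac12\log\nu$. The function $f$ is known given $\mathcal H$. A change of variables and the conditional entropy power inequality therefore give
$$\mathsf N(G|\mathcal H)=\frac{\mathsf N(Y|\mathcal H)}\nu\ge\frac{x+y}\nu,\qquad \mathsf N(G|\mathcal H,M)=\frac y\nu .$$

Mean conditional variance is at least conditional entropy power. Hence
$$E\big[E[G|\mathcal H]^2\big]\le\frac\eta\nu,\qquad E\big[E[B|\mathcal H]^2\big]\le s-y.\tag{8}$$
In particular, $\eta\ge0$ and $y\le s$.

Given $(\mathcal H,M)$, the variable $G$ is an increasing function of $B$, and $B$ has the same law as it has given $\mathcal H$ alone. By Lemma 3,
$$E\operatorname{Cov}(B,G|\mathcal H)=E\operatorname{Cov}(B,G|\mathcal H,M)\ge\frac y{\sqrt\nu}.$$
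Together with (8) and the Cauchy–Schwarz inequality, this yields
$$E[BG]\ge\frac{y-\sqrt{(s-y)\eta}}{\sqrt\nu}.$$

Let $k$ be the positive part of the right side. The vector $(G_1,\dots,G_n)$ is a function of $(\mathbf b+\mathbf m,W)$. The maximum entropy bound then gives
$$\mathsf N(\mathbf b|\mathbf b+\mathbf m,W)\le E(B-kG)^2\le s-k^2 .\qquad∎$$

*3) Application to the channel.* Use the coupling (7), and set
$$\mathbf b=a\mathbf y_2,\qquad\mathbf m=\mathbf x_1+\sqrt{1-g}\,\mathbf z_0,\qquad W=W_1,\qquad s=g\bar S .$$
Then $\mathbf b+\mathbf m=\mathbf y_1$, and Lemma 4 applies. Denote its parameters by $x',y',\eta',\nu'$, and note that $x'\ge1-g$.

The power of $\mathbf y_1$ is at most $(1+a)^2\bar S$. So (5) gives
$$2^{2(R_1-\epsilon_n)}\le(1+a)^2\bar S/\nu'.\tag{9}$$
Next,
$$\begin{aligned}h(\mathbf b|\mathbf y_1,W_1)&=h(\mathbf b,\mathbf m|W_1)-h(\mathbf y_1|W_1)\\&\le nC_G+h(\mathbf b|W_1,L)+h(\mathbf m|W_1,L)-h(\mathbf y_1|W_1).\end{aligned}$$
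Thus $\mathsf N(\mathbf b|\mathbf y_1,W_1)\le cx'y'/\nu'$.

Conditioning further on $\mathbf x_1$ shows that the denominator in (6) is at least $1-g$. Hence (6) and Lemma 4 give
$$2^{2(R_2-\epsilon_n)}\le\frac{\bar S}{1-g}\min\Bigg\{\frac{cx'y'}{s\nu'},\ 1-\frac{\big[(y'-\sqrt{(s-y')\eta'})^+\big]^2}{s\nu'}\Bigg\}.\tag{10}$$

Now modify the triple in three steps, keeping $\nu$ equal to the sum of its entries.

1. Multiply $x',y',\eta'$ and $s$ by $S/\bar S$. The minimum in (10) is unchanged, and $s$ becomes $gS$.
2. Raise the first entry to $x'/(1-g)$, which is at least 1. Neither term in the minimum decreases.
3. If $\theta<0$, lower $\eta$ until $\theta=0$. Again neither term decreases.

The resulting triple is admissible and has $\nu\le\nu'/(1-g)$. So (9) and (10) give the claimed bounds for the rates $R_j-\epsilon_n$. By (9), the triples remain in a compact set, and a convergent subsequence completes the proof. ∎

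### E. Proof of the converse in Theorem 6

*1) The parameter $Q$.* Define $\sigma^2=1+Q=\mathsf N(\mathbf y_1|\Omega)$. By (5), $R_1-\epsilon_n\le\frac12\log(1+Q)$. The maximum entropy bound gives
$$0\le Q\le\tfrac1nE\big\|\mathbf x_1-E[\mathbf x_1|\Omega]\big\|^2\le S .$$
So $E[\mathbf x_1|\Omega]$ has power at most $S-Q$. Since $\mathbf x_2$ is a function of $\Omega$,
$$\tfrac1n\big|E\langle\mathbf x_1,\mathbf x_2\rangle\big|\le\sqrt{S(S-Q)}.\tag{11}$$

*2) A Gaussian sequence built from $\mathbf y_1$.* Let $G_i$ be obtained by applying to $Y_{1,i}$ its conditional distribution function given $(\Omega,Y_1^{i-1})$, followed by $\Phi^{-1}$. The vector $\mathbf g=(G_1,\dots,G_n)$ is standard Gaussian, independent of $\Omega$, and determined by $(\Omega,\mathbf y_1)$. Lemma 3, applied with a uniformly random index and the chain rule, gives
$$\tfrac1nE\langle\mathbf g,\mathbf y_1\rangle\ge\sigma.\tag{12}$$

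*3) Choice of an estimator.* Fix $\lambda>\Psi(Q)$; then $\lambda>1$. Consider the compact convex sets
$$\mathcal K=\big\{(u,w):|u|\le\sqrt S,\ |\sigma w-au|\le\sqrt{S-Q}\big\},\qquad \mathcal E=\Big\{(l,k):\frac{l^2}{\lambda-1}+\frac{k^2}\lambda\le1\Big\}.$$
The definition of $\Psi$ shows that $1+u^2\le\lambda(1+w^2)$ on $\mathcal K$. Hence, on $\mathcal K$,
$$u\le\sqrt{\lambda-1+\lambda w^2}=\max_{(l,k)\in\mathcal E}(l+kw).$$
By the minimax theorem, a single $(l,k)\in\mathcal E$ satisfies $u-kw\le l$ on all of $\mathcal K$. That is,
$$\Big|1-\frac{ka}\sigma\Big|\sqrt S+\frac{|k|}\sigma\sqrt{S-Q}\le l .$$
Expanding the square, and using (11) and $1+S=\sigma^2+(S-Q)$, gives
$$\frac1nE\Big\|\mathbf x_2-\frac k\sigma\mathbf y_1\Big\|^2\le l^2+k^2.\tag{13}$$

*4) The coupling.* Put $\rho=k/\lambda$, so that $\rho^2\le1/\lambda<1$ and $k\rho\ge0$. Take
$$\mathbf z_2=\rho\,\mathbf g+\sqrt{1-\rho^2}\,\mathbf z_0 .$$
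This vector is standard Gaussian and independent of $\Omega$. So (6) applies, and its denominator equals $1-\rho^2$. By (12) and (13), its numerator is at most
$$\begin{aligned}\frac1nE\Big\|\mathbf y_2-\frac k\sigma\mathbf y_1\Big\|^2&\le l^2+k^2+1-2k\rho\\&\le(\lambda-1)\Big(1-\frac{k^2}\lambda\Big)+k^2+1-\frac{2k^2}\lambda=\lambda(1-\rho^2).\end{aligned}$$
Therefore $R_2-\epsilon_n\le\frac12\log\lambda$. Let $\lambda\downarrow\Psi(Q)$.

Finally, let $n\to\infty$ along a subsequence on which $Q\in[0,S]$ converges. Since $\Psi$ is continuous, the inclusion follows. ∎
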